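\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=2.8cm,right=2.8cm,top=3.1cm,bottom=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{defi}[theo]{Definition}
\newtheorem{remark}[theo]{Remark}
\numberwithin{equation}{section}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\cs}{\mathsf{s}}
\newcommand{\dn}{\partial_{\mathbf n}}
\newcommand{\Uad}{\mathcal U_{ad}}
\newcommand{\Ureg}{\mathcal U_{reg}}
\newcommand{\step}[2]{\par\medskip\noindent\textit{\textbf{Step #1:} #2}\par\smallskip}
\DeclareMathOperator*{\osc}{osc}

\title{Optimal control of an oxytaxis glioblastoma model\\ in three and higher dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a Keller--Segel model of glioblastoma controlled by a chemotherapy and an antiangiogenic therapy, so far analyzed in planar domains. We work in any dimension and assume either that the angiogenic supply rate does not exceed the maximal oxygen consumption rate, or that the proliferation rate tends to infinity with the oxygen level. For bounded initial density and Lipschitz initial oxygen of any size, we prove that there is a unique global weak-strong solution with bounded density. The chemotherapy may be any measurable control, and the antiangiogenic therapy must satisfy a local oscillation condition, which holds if it is continuous, or Lipschitz in space and of bounded variation in time. The logistic damping need not be large. Some condition on this therapy is necessary: in dimension at least three, if the proliferation rate is small, a therapy with a single point of discontinuity can make the density blow up while the oxygen stays almost constant. Finally, we prove that optimal controls exist in weak-$*$ closed classes of therapies satisfying the oscillation condition, and we derive first-order necessary optimality conditions.
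\end{abstract}

\section{Introduction}

Keller--Segel systems describe cells that drift along the gradient of a chemical which they themselves modify. In models of glioblastoma the chemical is oxygen. Tumor cells move towards it, consume it, and increase its supply by stimulating the growth of vessels. A model with this oxygen-directed motion was analyzed in \cite{LRV}. Forero-Hern\'andez, Guill\'en-Gonz\'alez and Villamizar-Roa \cite{FGV} added two therapies and studied the resulting optimal control problem. The theory in both works is two-dimensional. Our purpose is to treat the physical dimension three, and with it all higher dimensions.

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded smooth domain, $0<T<\infty$, $Q=\Omega\times(0,T)$ and $\Sigma=\partial\Omega\times(0,T)$. The state system of \cite{FGV} for the cell density $u$ and the oxygen concentration $\sigma$ reads
\begin{equation}\label{sys}
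\begin{cases}
\partial_tu=D_u\Delta u-\chi\nabla\cdot(u\nabla\sigma)+\rho(\sigma)u(\alpha-u)-\kappa\cc u\sigma,&\text{in }Q,\\
\partial_t\sigma=D_\sigma\Delta\sigma+\gamma(\beta-\sigma)-h(\sigma)u+(1-\cs)S_cu,&\text{in }Q,\\
\dn u=\dn\sigma=0,&\text{on }\Sigma,\\
u(0)=u_0,\quad\sigma(0)=\sigma_0,&\text{in }\Omega.
\end{cases}
\end{equation}
Here $h(\sigma)=A_{ox}\sigma/(k_{ox}+\sigma)$ is the consumption rate, $S_c$ is the angiogenic supply rate, and all constant parameters are positive. The chemotherapy $\cc$ and the antiangiogenic therapy $\cs$ are \emph{controls}, by which we always mean measurable functions from $Q$ to $[0,1]$. The proliferation rate satisfies
\[
\rho\in C^1[0,\infty),\qquad 0<\rho_{\min}\le\rho(\sigma)\le\mu_1\sigma+\mu_2,
\]
the standard example being
\begin{equation}\label{proto}
\rho(\sigma)=\frac{\hat\rho}{\alpha}\Big(b+(1-b)\frac\sigma\beta\Big),\qquad\hat\rho>0,\quad 0<b\le1.
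\end{equation}

For $n=2$, it is proved in \cite{FGV} that \eqref{sys} is well posed for all controls, that optimal controls exist, and that they satisfy first-order conditions. The proof relies on the planar interpolation inequality for the $L^4$ norm. For $n\ge3$ the known results on related systems are of two kinds.

When the signal is produced, a logistic term $-\mu u^2$ is known to prevent blow-up if $\mu$ is large compared with $\chi$ \cite{Win}. Recent sufficient conditions are $\mu>n\chi/4$ in convex domains, due to Jiang \cite{Jia}, and $\mu\ge0.2205\chi$ for $n=3$ and equal diffusivities, due to Fuest \cite{Fue}. When the signal is only consumed, Lankeit and Wang \cite{LW} treated large $\mu$, and Shi, Wang and Yang \cite{SWY} recently obtained global classical solutions for large data in every dimension, for the system without growth terms. Their proof uses that the signal is a subsolution of the heat equation. This fails in \eqref{sys}, where the net supply $(1-\cs)S_c-h(\sigma)$ can have either sign. If $S_c\ge A_{ox}$, the maximum principle does not even bound $\sigma$. On the control side, three-dimensional chemotaxis problems have been handled by assuming that some control yields a regular state, see \cite{GMR}.

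We write $L^p(X)=L^p(0,T;X)$, $C(X)=C([0,T];X)$, and use the spaces
\begin{align*}
W_2&=\{v\in C(L^2)\cap L^2(H^1):\ \partial_tv\in L^2((H^1)')\},\\
X_p&=\{v\in C(W^{2-2/p,p})\cap L^p(W^{2,p}):\ \partial_tv\in L^p(Q)\}.
\end{align*}
For $z_0=(x_0,t_0)$ with $x_0\in\overline\Omega$ we put $Q_r(z_0)=(\Omega\cap B_r(x_0))\times(t_0-r^2,t_0)$. The symbol $\osc$ denotes the essential oscillation. Throughout the paper,
\[
0\le u_0\in L^\infty(\Omega),\qquad0\le\sigma_0\in W^{1,\infty}(\Omega).
\]

\begin{defi}
As in \cite{FGV}, a weak-strong solution on $[0,T]$ is a nonnegative pair $[u,\sigma]\in W_2\times X_2$ which takes the initial values, solves the problem for $u$ variationally, and solves the problem for $\sigma$ almost everywhere. We call it bounded if $u\in L^\infty(Q)$.
\end{defi}

Our hypothesis on the coefficients is
\begin{equation}\label{H}
S_c\le A_{ox}\qquad\text{or}\qquad\lim_{\sigma\to\infty}\rho(\sigma)=\infty.\tag{H}
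\end{equation}
It imposes no relation between $\chi$ and $\rho_{\min}$. For \eqref{proto} it excludes only the case $b=1$, $S_c>A_{ox}$. It holds for the values $S_c=0.4$, $A_{ox}=0.6$ used in the simulations of \cite{FGV}. The therapy $\cs$ will enter through the supply rate and its truncation,
\[
a=(1-\cs)S_c,\qquad\hat a=\min\{a,A_{ox}\}.
\]
Our main result is the following.

\begin{theo}\label{main}
Assume \eqref{H}. There are positive constants $M_0,\varepsilon_0,C_0$, independent of $T$ and of the controls, with the following properties.
\begin{enumerate}
\item[(i)] For any controls, \eqref{sys} has at most one bounded weak-strong solution, and this solution satisfies $\sigma\le M_0$.
\item[(ii)] The solution exists on $[0,T]$ if for every $z_0\in\overline\Omega\times(0,T]$ there is $R>0$ such that
\begin{equation}\label{osc}
\osc_{Q_R(z_0)\cap Q}\hat a\le\varepsilon_0.
\end{equation}
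\item[(iii)] If \eqref{osc} holds with the same $R\in(0,1]$ for all $z_0$, then $u\le C_0R^{-2}$ in $Q$.
\end{enumerate}
The constants depend only on $\Omega$, the coefficients and $\|u_0\|_{L^\infty}+\|\sigma_0\|_{W^{1,\infty}}$. They depend on $S_c$ only through $\max\{S_c,A_{ox}\}$.
\end{theo}

No condition is placed on $\cc$. Condition \eqref{osc} holds for continuous $\cs$. Since the cylinders look backward in time, it also allows $\cs$ to be switched on and off. By (iii), the untreated tumor is bounded uniformly in time. The next result shows that \eqref{osc} cannot be dropped, so that the planar existence theorem of \cite{FGV} becomes false if it is restated for $n=3$.

\begin{theo}\label{blow}
Let $n\ge3$ and fix $\Omega$, $T$ and the constant parameters. Let $x_0\in\Omega$, $\varepsilon>0$, and let $\sigma_1>0$ satisfy $h(\sigma_1)<S_c$. There exist $\rho_*,c_0>0$, $T_*\in(0,T)$ and smooth positive initial data with the following property. If $\rho\le\rho_*$ on $[0,2\sigma_1]$, then for every control $\cc$ there is a control $\cs$, continuous on $\overline Q\setminus\{(x_0,T_*)\}$ and with $\osc_Q\cs\le\varepsilon$, for which a bounded weak-strong solution exists on $[0,t]$ for all $t<T_*$ and satisfies
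\[
|\sigma-\sigma_1|\le\varepsilon\ \text{ in }\Omega\times(0,T_*),\qquad u(x,t)\ge\frac{c_0}{T_*-t}\ \text{ for }|x-x_0|^2\le c_0(T_*-t).
\]
If $n=3$, these data and controls admit no weak-strong solution on $[0,T]$, bounded or not.
\end{theo}

The assumption on $\rho$ is compatible with both alternatives in \eqref{H}. For \eqref{proto} it says that $\hat\rho$ is small.

We turn to the control problem of \cite{FGV}. Given bounded nonnegative weights $k_i(x,t)$ and $l_j(x)$, targets $\sigma_Q\in L^2(Q)$ and $\sigma_\Omega\in L^2(\Omega)$, and a maximal dose $c_{max}>0$, the cost and the admissible set are
\begin{gather*}
J(\cc,\cs)=\int_Q\Big[\frac{k_1}2u^2+\frac{k_2}2(\sigma-\sigma_Q)^2+k_3\cc+k_4\cs\Big]+\int_\Omega\Big[\frac{l_1}2u(T)^2+\frac{l_2}2(\sigma(T)-\sigma_\Omega)^2\Big],\\
\Uad=\Big\{[\cc,\cs]\in L^\infty(Q)^2:\ 0\le\cc,\cs\le1,\ \int_Q\cc\le c_{max}\Big\}.
\end{gather*}
We consider $J$ on the set $\Ureg\subset\Uad$ of controls which have a bounded weak-strong solution on $[0,T]$. For $L>0$, let $\mathcal K_L$ consist of the pairs in $\Uad$ for which $\cs$ has a representative satisfying
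\[
|\cs(x,t)-\cs(y,t)|\le L|x-y|,\qquad\sum_i\|\cs(t_i)-\cs(t_{i-1})\|_{C(\overline\Omega)}\le L
\]
for all $x,y,t$ and all partitions $\{t_i\}$ of $[0,T]$.

\begin{theo}\label{exist}
Assume \eqref{H}. Then $\Ureg$ is relatively weak-$*$ open and $L^1$-dense in $\Uad$, and $J$ attains its minimum on every nonempty weak-$*$ closed set $\mathcal K\subset\Ureg$. The following convex sets are of this kind:
\begin{enumerate}
\item[(a)] $\mathcal K_L$, for every $L>0$;
\item[(b)] $\{[\cc,\cs]\in\Uad:\cs\le1-A_{ox}/S_c\}$, if $S_c\ge A_{ox}$;
\item[(c)] $\Uad$ itself, if $S_c\le\min\{A_{ox},\varepsilon_0\}$.
\end{enumerate}
\end{theo}

Case (c) covers all sufficiently small $S_c$, because $\varepsilon_0$ does not depend on $S_c\le A_{ox}$.

\begin{theo}[First-order necessary conditions]\label{first}
Let $\mathcal K\subset\Uad$ be convex, and let $[\cc^*,\cs^*]$ be a local minimizer of $J$ on $\mathcal K\cap\Ureg$ for the $L^\infty$ norm, with state $[u^*,\sigma^*]$. Put
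\begin{align*}
a_{11}&=\rho(\sigma^*)(\alpha-2u^*)-\kappa\cc^*\sigma^*,&a_{12}&=\rho'(\sigma^*)u^*(\alpha-u^*)-\kappa\cc^*u^*,\\
a_{21}&=(1-\cs^*)S_c-h(\sigma^*),&a_{22}&=-\gamma-h'(\sigma^*)u^*.
\end{align*}
Then the adjoint system
\begin{equation}\label{adj}
\begin{cases}
-\partial_tp_1-D_u\Delta p_1-\chi\nabla\sigma^*\cdot\nabla p_1=a_{11}p_1+a_{21}p_2+k_1u^*,&\text{in }Q,\\
-\partial_tp_2-D_\sigma\Delta p_2+\chi\nabla\cdot(u^*\nabla p_1)=a_{12}p_1+a_{22}p_2+k_2(\sigma^*-\sigma_Q),&\text{in }Q,\\
\dn p_1=\dn p_2=0,&\text{on }\Sigma,\\
p_1(T)=l_1u^*(T),\quad p_2(T)=l_2(\sigma^*(T)-\sigma_\Omega),&\text{in }\Omega,
\end{cases}
\end{equation}
has a unique variational solution $[p_1,p_2]\in W_2\times W_2$, and
\begin{equation}\label{VI}
\int_Q\Big[(k_3-\kappa u^*\sigma^*p_1)(\bar\cc-\cc^*)+(k_4-S_cu^*p_2)(\bar\cs-\cs^*)\Big]\ge0\qquad\forall\,[\bar\cc,\bar\cs]\in\mathcal K.
\end{equation}
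\end{theo}

These results are meant for $n\ge3$. In the plane, \cite{FGV} allows data in $L^2\times H^1$ and needs neither \eqref{H} nor \eqref{osc}. For $n\ge3$ we do not treat coefficients violating \eqref{H}, and we obtain a minimizer over all of $\Uad$ only in case (c).

Several of our tools have precedents. The local bound given by quadratic absorption is in the tradition of \cite{BF}, and the decay iteration for scale-invariant integrals follows the pattern of \cite{CKN}. Testing a convex function of a bounded solution against a backward heat kernel is familiar from parabolic systems \cite{GS}. In chemotaxis, the closest work is \cite{SWY}, which combines the Neumann heat kernel with an $\varepsilon$-regularity criterion based on entropy estimates. In Theorem \ref{blow} we prescribe a singular state and read off the coefficient that sustains it, as in \cite{PS}, and we generate a drift by small fast oscillations, in the spirit of \cite{Nas}. Section \ref{s4} follows the adjoint method of \cite{FGV}. The main new points are the oxygen bound for arbitrary measurable controls, the treatment of a supply of either sign, and the blow-up with almost constant oxygen.

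Section \ref{s2} contains the proof of Theorem \ref{main}, and Section \ref{s3} that of Theorem \ref{blow}. Section \ref{s4} deals with the control problem. Local solvability and the linear estimates are collected in the Appendix.

Replacing $t$ by $D_ut$ and $\sigma$ by $\chi\sigma/D_u$ preserves the form of \eqref{sys} and multiplies $S_c$ and $A_{ox}$ by the same factor. Hence, except in Section \ref{s4} and Lemma \ref{lions}, we take $D_u=\chi=1$ and write $D=D_\sigma$.

\section{Existence and Uniqueness. Proof of Theorem \ref{main}.}\label{s2}

The oxygen is invariant under the natural scaling of \eqref{sys}, so we work with scale-invariant integrals on small cylinders. Steps 1--3 show that these integrals decay once the oxygen is nearly constant at one scale. Step 4 deduces the bound for $\sigma$, and Steps 5--7 use \eqref{osc} to bound $u$.

\begin{proof}
Extend the controls by zero for $t>T$. Lemma \ref{local} gives uniqueness, a maximal solution on $[0,T_{\max})$, and bounds on an initial interval $[0,\tau_0]$ which do not depend on the controls. Fix $r_0\in(0,1]$ as in the Appendix, with $r_0^2\le\tau_0$. Let $\bar S=\max\{S_c,A_{ox}\}$. The constants below involve $a$ only through the bound $0\le a\le\bar S$. We use the exponents
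\begin{equation}\label{exp}
\frac1q=\frac12-\frac1{n+3},\qquad\frac1{q'}=\frac12+\frac1{n+3},\qquad\lambda=\frac2{n+3}.
\end{equation}

Let $z_0=(x_0,t_0)$ with $x_0\in\overline\Omega$ and $r_0^2\le t_0<T_{\max}$. Let $M\ge1$ be an upper bound for $\sigma$ on $\Omega\times(0,t_0)$, and let $\bar\sigma$ be a constant. For $0<r\le r_0$ define
\begin{align*}
Z(r)&=r^{-n}\int_{Q_r(z_0)}u+r^{2-n}\int_{Q_r(z_0)}\rho(\sigma)u^2,&Y(r)&=r^{-n}\int_{Q_r(z_0)}|\nabla\sigma|^2,\\
W(r)&=\Big(r^{-n-2}\int_{Q_r(z_0)}|\sigma-\bar\sigma|^2\Big)^{1/2},&\ell(r)&=Mr^2.
\end{align*}
In Steps 1--4 all constants are independent of $M$, $\bar\sigma$ and $z_0$.

To work \emph{at scale $r$} means to replace $u$ and $\sigma$ by $r^2u(x_0+rx,t_0+r^2t)$ and $\sigma(x_0+rx,t_0+r^2t)$. Then $Q_{\theta r}(z_0)$ becomes a cylinder $Q_\theta$, and $Z(\theta r)$, $Y(\theta r)$, $W(\theta r)$ are given by the same formulas with radius $\theta$. Since $\rho u(\alpha-u)\le-\frac12\rho u^2+CM$ and $Mr^4\le\ell(r)^2$, the rescaled functions satisfy, with $\ell=\ell(r)$,
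\begin{equation}\label{scaled}
\partial_tu-\Delta u+\nabla\cdot(u\nabla\sigma)+\tfrac12\rho(\sigma)u^2\le C\ell^2,\qquad|\partial_t\sigma-D\Delta\sigma|\le C(u+\ell).
\end{equation}

\step{1}{Local energy estimates. For $r\le r_0$,
\begin{equation}\label{energy}
Z(r/2)\le C\big(1+W(r)+\ell(r)\big)^2,\qquad Y(r/2)\le CW(r)\big(1+W(r)+\ell(r)\big).
\end{equation}}

Work at scale $r$. Let $\eta$ be a cutoff for $Q_1$, as defined in the Appendix, and put $I_1^2=\int_{Q_1}\rho u^2\eta^4$ and $I_2^2=\int_{Q_1}|\nabla\sigma|^2\eta^2$. We test \eqref{scaled}$_1$ by $\eta^4$ and discard the nonnegative term at the final time. As $\dn\eta=0$ and $\rho\ge\rho_{\min}$,
\[
I_1^2\le C\int_{Q_1}\big(u\eta^2+u|\nabla\sigma|\eta^3\big)+C\ell^2\le CI_1(1+I_2)+C\ell^2.
\]
Thus $I_1\le C(1+I_2+\ell)$. Testing the oxygen equation by $(\sigma-\bar\sigma)\eta^2$ gives
\[
I_2^2\le CW(W+I_1+\ell)\le CW(1+W+\ell+I_2).
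\]
By Young's inequality, $I_2^2\le CW(1+W+\ell)$, and then $I_1\le C(1+W+\ell)$. Since $\int_{Q_{1/2}}u\le CI_1$, we obtain \eqref{energy}.

\step{2}{Decay. There is $\nu\in(0,1)$ such that, for every $B\ge1$, there are $\varepsilon(B),C(B)>0$ for which
\begin{equation}\label{decay}
Z(r)\le B,\quad Y(r)+\ell(r)^2\le\varepsilon(B)\quad\Longrightarrow\quad Z(r')\le C(B)(r'/r)^{2\nu}\quad(0<r'\le r\le r_0).
\end{equation}}

Work at scale $r$ and let $0<\theta\le1/8$. The flux satisfies $\int_{Q_1}u|\nabla\sigma|\le C\sqrt{Z(r)Y(r)}$. Integrating the bound of Lemma \ref{linear}(c) over $Q_{2\theta}$, we get
\[
\theta^{-n}\int_{Q_{2\theta}}u\le C\theta^2\big(Z(r)+\ell^2\big)+C\theta^{-n}\sqrt{Z(r)Y(r)}.
\]
Testing \eqref{scaled}$_1$ by a cutoff for $Q_{2\theta}$, we get
\[
\theta^{2-n}\int_{Q_\theta}\rho u^2\le C\theta^{-n}\int_{Q_{2\theta}}u+C\theta^{1-n}\int_{Q_1}u|\nabla\sigma|+C\ell^2.
\]
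Consequently
\begin{equation}\label{Zstep}
Z(\theta r)\le C\theta^2Z(r)+C\theta^{-n}\sqrt{Z(r)Y(r)}+C\ell(r)^2.
\end{equation}
By interpolation on $Q_1$, $\|u\|_{L^{q'}}^2\le\|u\|_{L^1}^{2\lambda}\|u\|_{L^2}^{2(1-\lambda)}\le CZ(r)^{1+\lambda}$. Hence Lemma \ref{linear}(b) yields
\begin{equation}\label{Ystep}
Y(\theta r)\le C\theta^2Y(r)+C\theta^{-n}\big(Z(r)^{1+\lambda}+\ell(r)^2\big).
\end{equation}
Fix $\theta$ so that $C\theta^2\le1/8$ in both inequalities. For some $K\ge1$ we then have, with the right-hand sides evaluated at $r$,
\[
Z(\theta r)\le\tfrac14Z+K(Y+\ell^2),\qquad Y(\theta r)\le\tfrac18Y+K(Z^{1+\lambda}+\ell^2).
\]
Therefore $E=Z+8KY+36K^2\ell^2$ satisfies
\[
E(\theta r)\le\big(\tfrac14+8K^2Z^\lambda\big)Z+2KY+(9+36\theta^4)K^2\ell^2\le\tfrac12E(r)
\]
whenever $E(r)\le\varepsilon_1:=(32K^2)^{-1/\lambda}$. Define $\nu$ by $\theta^{2\nu}=1/2$.

Now suppose that $Z(r)\le B$ and $Y(r)+\ell(r)^2\le\varepsilon\le1$. For $\theta_1\le1/8$, inequality \eqref{Zstep} and the trivial bound $Y(\theta_1r)\le\theta_1^{-n}Y(r)$ give $E(\theta_1r)\le C\theta_1^2B+C\theta_1^{-n}\sqrt{B\varepsilon}$. Choosing first $\theta_1$ and then $\varepsilon$ in terms of $B$, we obtain $E(\theta_1r)\le\varepsilon_1$. Iteration gives $E(\theta^k\theta_1r)\le2^{-k}\varepsilon_1$ for all $k\ge0$. Since $r^nZ(r)$ is nondecreasing, \eqref{decay} follows.

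\step{3}{If $N\ge Mr_0^{-\nu}$ and $W(r)\le Nr^\nu$ for all $r\le r_0$, then
\begin{equation}\label{morrey}
Z(r)^{1/2}\le CNr^\nu\qquad(0<r\le r_0/2),
\end{equation}
with $C$ independent of $N$.}

Note that $\ell(r)\le Nr^\nu$. By \eqref{energy} there are constants $B,C_1$ such that $Z(r/2)\le B$ and $Y(r/2)+\ell(r/2)^2\le C_1Nr^\nu$ whenever $Nr^\nu\le1$. Define $r_1$ by
\[
Nr_1^\nu=\min\{1,\varepsilon(B)/C_1\}.
\]
We have $r_1\le r_0$ because $Nr_0^\nu\ge1$. For $r\le r_1/2$, \eqref{decay} gives $Z(r)^{1/2}\le C(r/r_1)^\nu\le CNr^\nu$. For $r_1/2\le r\le r_0/2$, \eqref{energy} gives $Z(r)^{1/2}\le C(1+Nr^\nu)\le CNr^\nu$.

\step{4}{Boundedness of $\sigma$ for arbitrary controls.}

\step{4.1}{A potential estimate.}

Let $G$ be the Neumann heat kernel, and for $t<t_0$ put
\[
G_0(x,t)=G(x_0,x,D(t_0-t)),\qquad d(x,t)=\max\{|x-x_0|,\sqrt{t_0-t}\}.
\]
By \eqref{gauss}, $G_0\le C(t_0-t)d^{-n-2}$ for $t_0-t\le r_0^2$. Let $d_k=2^{-k}r_0$. The Cauchy--Schwarz inequality gives $\int_{Q_{d_k}(z_0)}\sqrt\rho\,u\le Cd_k^nZ(d_k)^{1/2}$. Moreover, \eqref{energy} with $r=r_0$ and $\bar\sigma=0$, applied at finitely many centers, gives $\int_{t_0-r_0^2/4}^{t_0}\int_\Omega\sqrt\rho\,u\le CM$. We split the domain of integration into $\{d\ge d_1\}$ and the shells $\{d_{k+1}\le d<d_k\}$. For $0<r\le r_0/2$ and $r'\ge0$ this yields
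\begin{equation}\label{pot}
\int_{t_0-r^2}^{t_0}\int_\Omega\mathbf 1_{\{d\ge r'\}}G_0\sqrt{\rho(\sigma)}\,u\le CMr^2+C\sum_{k\ge1,\ d_k\ge r'}\min\Big\{1,\frac{r^2}{d_k^2}\Big\}Z(d_k)^{1/2}.
\end{equation}

\step{4.2}{An inequality at a maximum point.}

Let $t_1<T_{\max}$ and let $M$ be the maximum of $\sigma$ on $\overline\Omega\times[0,t_1]$. We may assume that $M$ exceeds $1$, $2\beta$ and the bound valid on $[0,\tau_0]$. Then $M=\sigma(z_0)$ at a point with $t_0\ge r_0^2$. Take $\bar\sigma=M$ and set
\[
w=M-\sigma,\qquad N=\max\Big\{Mr_0^{-\nu},\ \sup_{0<r\le r_0}r^{-\nu}W(r)\Big\},\qquad\delta=\delta(M)=\sup_{s\ge M/2}\frac{\bar S-h(s)}{\sqrt{\rho(s)}}.
\]
The number $N$ is finite, since $W(r)=O(r)$ by Lemma \ref{local}. Thus \eqref{morrey} holds. Each alternative in \eqref{H} implies that $\delta(M)\to0$ as $M\to\infty$.

As $M\ge2\beta$, Kato's inequality shows that $v=(\sigma-M/2)_+$ is a weak Neumann subsolution of
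\[
\partial_tv-D\Delta v+\gamma v\le\delta\sqrt{\rho(\sigma)}\,u.
\]
We have $v(z_0)=M/2$, and $M/2-v=\min\{w,M/2\}\ge w/2$ for $t\le t_0$. We apply Duhamel's formula on $(t_0-\tau,t_0)$, use $\int_\Omega G_0\,dx=1$, and bound the source by \eqref{pot} with $r'=0$ and \eqref{morrey}. The result is
\begin{equation}\label{key}
\frac M2(1-e^{-\gamma\tau})+\frac{e^{-\gamma\tau}}2\int_\Omega(G_0w)(x,t_0-\tau)\,dx\le C\delta Nr^\nu\qquad(0<\tau\le r^2\le r_0^2/4).
\end{equation}
Both terms on the left are nonnegative. The second will bound $N$, and the first will then bound $M$.

\step{4.3}{If $\delta$ is small, then $N\le CM$.}

Let $r\le r_0/8$. By Lemma \ref{linear}(a) at scale $4r$ and \eqref{morrey}, the function $w$ at scale $r$ satisfies
\[
\|w\|_{L^q(Q_1)}\le C\big(W(4r)+Z(4r)^{1/2}+\ell(4r)\big)\le CNr^\nu.
\]
For $\xi\in(0,1)$, split $Q_1$ into $Q'=Q_1\cap\{t<-\xi\}$ and the remainder, whose measure is at most $C\xi$. From \eqref{key} and the lower bound \eqref{lower} we get $\|w\|_{L^1(Q')}\le C_\xi\delta Nr^\nu$. Define $\vartheta\in(0,1)$ by $\frac12=\vartheta+\frac{1-\vartheta}q$. Interpolation on $Q'$ and H\"older's inequality on the remainder give
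\[
W(r)\le C\big((C_\xi\delta)^\vartheta+\xi^{1/(n+3)}\big)Nr^\nu.
\]
Choose $\xi$, and then $\delta_0>0$, so that the right-hand side is at most $\frac12Nr^\nu$ when $\delta\le\delta_0$. For $r_0/8\le r\le r_0$ we simply have $r^{-\nu}W(r)\le CM$. Hence $N\le\max\{CM,N/2\}$, that is, $N\le CM$.

\step{4.4}{Conclusion.}

If $\delta\le\delta_0$, then \eqref{key} with $\tau=r^2=r_0^2/4$ gives $M(1-e^{-\gamma r_0^2/4})\le C\delta M$. In every case, therefore, $\delta(M)$ is bounded below by a positive constant independent of $M$. Since $\delta(M)\to0$, this forces $M\le M_0$, and (i) is proved.

\medskip
From now on we fix $M=M_0\ge1$ and $\bar\sigma=0$, and constants may depend on $M_0$. By \eqref{energy} there is $B\ge1$ such that $Z(r)\le B$ for all $r\le r_0/2$ and all centers with $r_0^2\le t_0<T_{\max}$. Fix $R_1\le r_0/8$ with $\ell(R_1)^2\le\varepsilon(B)/2$.

\step{5}{There is $\varepsilon_0>0$ such that, if $R\le R_1$ and $\osc_{Q_R(z_0)}\hat a\le\varepsilon_0$, then
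\begin{equation}\label{small}
Z(r)\le C(r/R)^{2\nu}\qquad(0<r\le R).
\end{equation}}

Choose $a_0\in[0,A_{ox}]$ with $|\hat a-a_0|\le\varepsilon_0$ a.e.\ in $Q_R(z_0)$, and let $\Phi(s)=\int_0^s(h-a_0)$. Then $\Phi''=h'$ has a positive lower bound on $[0,M_0]$. We claim that $(h(\sigma)-\hat a)(a-h(\sigma))\le0$. Indeed, this product equals $-(a-h(\sigma))^2$ where $a\le A_{ox}$, and $h(\sigma)<\hat a<a$ elsewhere. It follows that $\Phi'(\sigma)(a-h(\sigma))\le\bar S\varepsilon_0$ in $Q_R(z_0)$. Hence, for some $c>0$,
\begin{equation}\label{convex}
(\partial_t-D\Delta)\Phi(\sigma)+c|\nabla\sigma|^2\le C+C\varepsilon_0u+C\mathbf 1_{\{d\ge R\}}u\qquad(t<t_0).
\end{equation}
For $j\ge0$ put
\[
s_j=2^{-j}R,\qquad\Pi_j=\Omega\times(t_0-s_j^2,t_0-s_{j+1}^2),\qquad e_j=\int_{\Pi_j}G_0|\nabla\sigma|^2.
\]
Using $Z\le B$ in \eqref{pot}, with $r=s_j$ and with $r'=s_{j+1}$ or $r'=R$, we find
\[
\int_{\Pi_j}G_0u\le C,\qquad\int_{\Pi_j}\mathbf 1_{\{d\ge R\}}G_0u\le C4^{-j}.
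\]
We test \eqref{convex} by $G_0$, which solves the backward heat equation with Neumann conditions. As $\Phi(\sigma)$ is bounded,
\begin{equation}\label{sum}
\sum_{j=0}^{k-1}e_j\le C(1+\varepsilon_0k)\qquad(k\ge1).
\end{equation}

By Lemma \ref{linear}(a) at scale $4s_j$, we have $\|\nabla\sigma\|_{L^q(Q_1)}\le C$ at scale $s_j$. Let $L\ge1$ be an integer. We use H\"older's inequality on the part of $Q_{s_j}(z_0)$ where $t>t_0-s_{j+L}^2$, and \eqref{lower} on the rest, to obtain
\[
Y(s_j)\le C4^{-\lambda L}+C_L\sum_{i=j}^{j+L-1}e_i.
\]
Take $k=mL$ in \eqref{sum} and divide the sum into $m$ blocks of length $L$. The smallest block gives an index $j<mL$ with
\[
Y(s_j)\le C4^{-\lambda L}+CC_L\Big(\frac1m+\varepsilon_0L\Big).
\]
We choose $L$, then $m$ and $\varepsilon_0$, so that this is at most $\varepsilon(B)/2$. Then \eqref{decay} applies at the radius $s_j\ge2^{-mL}R$. This proves \eqref{small} for $r\le s_j$, and for $s_j\le r\le R$ it follows from $Z\le B$.

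\step{6}{If in addition $u(z_0)=\sup_{\Omega\times(0,t_0)}u$, then $u(z_0)\le CR^{-2}$.}

We may assume that $u(z_0)=r^{-2}$ with $r\le R$. For $t\in(t_0-r^2,t_0)$, Duhamel's formula on $(t-r^2,t)$ and \eqref{gauss} give
\[
\|\nabla\sigma(t)\|_{L^\infty}\le CM_0r^{-1}+Cr(r^{-2}+1)\le Cr^{-1}.
\]
Thus, at scale $r$, we have $u\le1=u(0,0)$ and $|\nabla\sigma|\le C$ in $Q_1$. In particular $\|u\nabla\sigma\|_{L^{n+3}(Q_1)}\le CZ(r)^{1/(n+3)}$. Lemma \ref{linear}(c), H\"older's inequality and the continuity of $u$ yield
\[
1\le C\big(Z(r)+r^4+Z(r)^{1/(n+3)}\big).
\]
By \eqref{small} and $r\le r/R$, the ratio $r/R$ is bounded below by a positive constant.

\step{7}{Proof of (ii) and (iii).}

Suppose that $T_{\max}\le T$. For each $x\in\overline\Omega$ choose $R_x$ such that $Q_{2R_x}(x,T_{\max})\subset Q$ and $\osc\hat a\le\varepsilon_0$ on this cylinder. Cover $\overline\Omega$ by finitely many balls $B_{R_x}(x)$, and let $R$ be the minimum of their radii and $R_1$. If $T_{\max}-R^2<t_0<T_{\max}$, every $Q_R(z_0)$ lies in one of the chosen cylinders.

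Let $t_2=\max\{r_0^2,T_{\max}-R^2\}$ and $t_2<t_1<T_{\max}$. The supremum of $u$ on $\Omega\times(0,t_1)$ either equals its supremum on $\Omega\times(0,t_2)$, or is attained at a point to which Step 6 applies. So $u$ is bounded up to $T_{\max}$, which contradicts Lemma \ref{local}. This proves (ii). The same dichotomy, with $t_2=r_0^2$, $t_1=T$ and the radius $\min\{R,R_1\}\ge R_1R$, proves (iii).
\end{proof}

\begin{remark}
The proof also works for $\beta=A_{ox}=0$, with $\Phi(s)=(M_0-s)^2$ in Step 5. Hence, if $\rho$ satisfies our standing assumptions and tends to infinity, however slowly, the Keller--Segel system
\[
\partial_tu=\Delta u-\chi\nabla\cdot(u\nabla\sigma)+\rho(\sigma)u(\alpha-u),\qquad\partial_t\sigma=\Delta\sigma-\sigma+u
\]
with Neumann conditions has global, uniformly bounded solutions for every $\chi>0$ and $n\ge2$.
\end{remark}

\section{Blow-up Induced by the Therapy. Proof of Theorem \ref{blow}.}\label{s3}

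We first find an oxygen profile that makes the cells collapse in self-similar variables. We then replace it by a small oscillating profile with the same average effect, and finally choose the control that produces it.

\begin{proof}
In this proof $r=|y|$ for $y\in\mathbb R^n$, and $\operatorname{div}F=F_r+(n-1)F/r$ for a radial function $F$.

\step{1}{A stationary profile.}

Choose $R$ so large that the first Dirichlet eigenvalue of $-\Delta$ on $\{1<r<R\}$ is at most $1/4$. Take $\psi\in C_c^\infty((0,R+1))$ with $\psi(r)=\sqrt r$ on $[1,R]$, and put
\[
P(r)=\frac{r^2}4+\frac12\int_r^\infty\psi^2.
\]
Let $\Lambda$ be the first Dirichlet eigenvalue of $-e^{-P}\nabla\cdot(e^P\nabla\,\cdot\,)$ on $B_{R+2}$, and let $\phi$ be a positive eigenfunction. It is smooth and radial. As $P$ is constant on $[1,R]$, the Rayleigh quotient gives $\Lambda\le1/4$. The functions $\bar U=e^P\phi$ and $\bar F=\bar U_r-\bar UP_r=e^P\phi_r$ satisfy
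\begin{equation}\label{stat}
\operatorname{div}\bar F+\Lambda\bar U=0,\qquad\frac{\bar F}{\bar U}=(\log\bar U)_r-\frac r2+\frac{\psi^2}2.
\end{equation}

\step{2}{A time-periodic profile with small potential.}

For large $K$ and $\tau\in\mathbb R$, set $\omega=Kr+K^2\tau$ and
\[
\Xi=K^{-3/2}\psi\bar U\sin\omega,\qquad U=\bar U+\operatorname{div}\Xi,\qquad F=\bar F+\Xi_\tau-\Lambda\Xi.
\]
By \eqref{stat}, $U_\tau=\operatorname{div}F+\Lambda U$. Uniformly for $r\le R+1$ and $\tau\in\mathbb R$,
\begin{equation}\label{expand}
\frac U{\bar U}=1+K^{-1/2}\psi\cos\omega+O(K^{-3/2}),\qquad\frac F{\bar U}=\frac{\bar F}{\bar U}+K^{1/2}\psi\cos\omega+O(K^{-3/2}).
\end{equation}
In particular $U\ge\bar U/2$ for large $K$. Define $V(y,\tau)$ by
\[
V_r=\frac{U_r-F}U-\frac r2\quad(r\le R+1),\qquad V=0\quad(r\ge R+1).
\]
Outside the support of $\psi$ we have $U=\bar U$ and $F=\bar F$, so the expression for $V_r$ vanishes there. Thus $V$ is smooth on $\mathbb R^n\times\mathbb R$, both $U$ and $V$ are periodic in $\tau$, and
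\begin{equation}\label{profile}
U_\tau=\nabla\cdot\Big(\nabla U-U\nabla V-\frac y2U\Big)+\Lambda U\ \text{ in }B_{R+2},\qquad U=0\ \text{ on }\partial B_{R+2}.
\end{equation}
From \eqref{expand} we get $F/U=\bar F/\bar U+K^{1/2}\psi\cos\omega-\psi^2\cos^2\omega+O(K^{-1/2})$. The mean of $\psi^2\cos^2\omega$ cancels the term $\psi^2/2$ in \eqref{stat}, and we are left with
\[
V_r=\Big(\log\frac U{\bar U}\Big)_r-K^{1/2}\psi\cos\omega+\frac{\psi^2}2\cos2\omega+O(K^{-1/2}).
\]
We integrate from $r$ to $R+1$, by parts in the two oscillatory terms, and find $\|V\|_{L^\infty}=O(K^{-1/2})$. Given a small $\varepsilon'\le\frac12\min\{\varepsilon,\sigma_1\}$, we fix $K$ so that $|V|\le\varepsilon'$.

\step{3}{The state.}

Let $\sigma_b'=\gamma(\beta-\sigma_b)$ with $\sigma_b(0)=\sigma_1$. Take $T_*<\min\{1,T\}$ so small that
\[
\overline{B}_{(R+2)\sqrt{T_*}}(x_0)\subset\Omega,\qquad2\kappa\sigma_1T_*\le\tfrac18,\qquad|\sigma_b-\sigma_1|\le\varepsilon'\ \text{ on }[0,T_*].
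\]
With $y=(x-x_0)/\sqrt{T_*-t}$ and $\tau=-\log(T_*-t)$, define
\[
\sigma(x,t)=\sigma_b(t)+V(y,\tau),\qquad\underline u(x,t)=\frac{\mathcal A\,U(y,\tau)}{T_*-t}.
\]
Then $|\sigma-\sigma_1|\le2\varepsilon'$. The residual
\[
\mathcal R:=\partial_t\sigma-D\Delta\sigma-\gamma(\beta-\sigma)=\frac{V_\tau+\frac y2\cdot\nabla V-D\Delta V}{T_*-t}+\gamma V
\]
vanishes for $|y|\ge R+1$ and is bounded by $C/(T_*-t)$. Since $U$ has a positive lower bound for $|y|\le R+1$, we can fix the amplitude $\mathcal A$ so that $|\mathcal R|\le\varepsilon'\underline u$ there. We set
\[
\rho_*=(8\mathcal A\max U)^{-1},\qquad u_0\equiv\mathcal A\max U/T_*,\qquad\sigma_0=\sigma(\cdot,0).
\]

Let $u$ solve the scalar Neumann problem \eqref{sys}$_1$ with this $\sigma$, the datum $u_0$ and the given $\cc$. On each interval $[0,t]$ with $t<T_*$, the function $\sigma$ is smooth and is constant in $x$ near $\partial\Omega$, and the quadratic term is absorbing. By the maximum principle and linear theory, $u$ exists there, is positive and continuous, and belongs to $X_p$ for all finite $p$.

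Because $n\ge3$, we have $\frac n2-1-\Lambda\ge\frac14$. So \eqref{profile} and our choice of $\rho_*$ and $T_*$ give, for $|y|<R+2$,
\[
\partial_t\underline u-\Delta\underline u+\nabla\cdot(\underline u\nabla\sigma)=-\frac{(\frac n2-1-\Lambda)\,\underline u}{T_*-t}\le-\frac{\underline u}{4(T_*-t)}\le\rho(\sigma)\underline u(\alpha-\underline u)-\kappa\cc\underline u\sigma.
\]
Moreover $\underline u\le u$ at $t=0$ and on $|y|=R+2$. The comparison principle yields $u\ge\underline u$ in this region. This is the asserted lower bound, and it also shows that $|\mathcal R|\le\varepsilon'u$ everywhere.

\step{4}{The control.}

Define
\[
\cs=1-\frac{h(\sigma)+\mathcal R/u}{S_c}\quad(t<T_*),\qquad\cs=1-\frac{h(\sigma_b(T_*))}{S_c}\quad(t\ge T_*).
\]
Then $[u,\sigma]$ solves \eqref{sys} for $t<T_*$. The function $\cs$ is continuous except at $(x_0,T_*)$, because $V$ and $\mathcal R$ vanish for $|y|\ge R+1$. It differs from the constant $1-h(\sigma_1)/S_c\in(0,1)$ by at most $(1+2A_{ox}/k_{ox})\varepsilon'/S_c$. For small $\varepsilon'$ it is therefore a control, with oscillation at most $\varepsilon$.

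\step{5}{Nonexistence for $n=3$.}

Suppose that $[\tilde u,\tilde\sigma]$ is a weak-strong solution on $[0,T]$ with the same data and controls. The source in its oxygen equation lies in $L^\infty(L^2)$. Since $\frac12+\frac32(\frac12-\frac15)<1$, Duhamel's formula and \eqref{gauss} give $\tilde\sigma\in L^\infty(W^{1,5})\subset L^\infty(Q)$. Hence the reaction term for $\tilde u$ is bounded above, and
\[
0\le\tilde u(t)\le C-\int_0^te^{(t-s)\Delta}\nabla\cdot(\tilde u\nabla\tilde\sigma)(s)\,ds.
\]
By \eqref{gauss}, this improves $\tilde u\in L^\infty(L^p)$, $p\ge2$, to $\tilde u\in L^\infty(L^{p_1})$ whenever $\frac1p+\frac15-\frac1{p_1}<\frac13$. Taking successively $1/p=\frac12,\frac38,\frac14,\frac18$, we find that $\tilde u$ is bounded. By uniqueness $\tilde u=u$ for $t<T_*$, which is impossible.
\end{proof}

\section{Existence of Optimal Solutions and Optimality Conditions}\label{s4}

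\subsection{Existence of a Global Optimal Solution. Proof of Theorem \ref{exist}.}

The radius in \eqref{osc} is not uniform on $\mathcal K_L$. Uniform bounds along minimizing sequences come instead from the following stability property, which does not require \eqref{H}.

\begin{prop}\label{stab}
Let $[\cc_j,\cs_j]\in\Uad$ converge weakly-$*$ to $[\cc,\cs]\in\Ureg$. Then $[\cc_j,\cs_j]\in\Ureg$ for large $j$, and $u_j-u$, $\sigma_j-\sigma$ and $\nabla(\sigma_j-\sigma)$ tend to zero uniformly in $Q$.
\end{prop}

\begin{proof}
Let $T_j$ be the supremum of the times $t\le T$ such that $u_j$ exists and $|u_j-u|\le1$ on $\Omega\times[0,t]$. By Lemma \ref{local}, the solution exists on $[0,T_j]$, and if $T_j<T$ then $\|(u_j-u)(T_j)\|_{L^\infty}=1$. By the same lemma, the differences
\[
\mathbf e_j=[u_j-u,\ \sigma_j-\sigma,\ \nabla(\sigma_j-\sigma)]
\]
vanish at $t=0$ and are uniformly H\"older continuous on $\overline\Omega\times[0,T_j]$. Extend them to $[0,T]$ by their values at $T_j$.

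Every subsequence has a further subsequence along which $T_j\to T'$ and $\mathbf e_j\to\mathbf e$ uniformly. The controls enter \eqref{sys} linearly, so for $t<T'$ we can pass to the limit in the Duhamel formulas. The limit is a bounded solution with controls $[\cc,\cs]$, and uniqueness gives $\mathbf e=0$ for $t<T'$. As $\mathbf e$ is continuous, vanishes at $t=0$, and is constant in time after $T'$, we get $\mathbf e\equiv0$. Hence the whole sequence $\mathbf e_j$ tends to zero, and $T_j=T$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exist}]
The set $\Uad$ is compact and metrizable in the weak-$*$ topology. By Proposition \ref{stab}, $\Ureg$ is relatively open and $J$ is weak-$*$ continuous on it. So $J$ attains its minimum on every nonempty weak-$*$ closed subset of $\Ureg$. Density follows by mollifying $\cs$ and applying Theorem \ref{main}(ii).

For a pair in $\mathcal K_L$, the map $t\mapsto\cs(t)\in C(\overline\Omega)$ has bounded variation, and hence a left limit at each $t_0\in(0,T]$. Therefore $\osc_{Q_R(z_0)}\hat a\to0$ as $R\to0$, and $\mathcal K_L\subset\Ureg$. To see that $\mathcal K_L$ is closed, take a weakly-$*$ convergent sequence in it. Helly's theorem at a countable dense set of points $x$, together with the Lipschitz bound, gives a subsequence such that $\cs_j(t)$ converges in $C(\overline\Omega)$ for every $t$. The limit obeys the same two bounds and represents the weak-$*$ limit.

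The sets in (b) and (c) are clearly convex and weak-$*$ closed. In (b) we have $\hat a\equiv A_{ox}$, and in (c) we have $0\le\hat a\le\varepsilon_0$. Thus \eqref{osc} holds in both cases.
\end{proof}

\subsection{First-order Necessary Optimality Conditions. Proof of Theorem \ref{first}.}

\begin{proof}
The functions $u^*$, $\nabla\sigma^*$ and $a_{ij}$ are bounded, so Lemma \ref{lions} gives a unique solution of \eqref{adj} in $W_2\times W_2$.

Fix $[\bar\cc,\bar\cs]\in\mathcal K$ and let $[\cc^\varepsilon,\cs^\varepsilon]=(1-\varepsilon)[\cc^*,\cs^*]+\varepsilon[\bar\cc,\bar\cs]$. By Proposition \ref{stab}, this pair lies in $\mathcal K\cap\Ureg$ for small $\varepsilon>0$, and its state $[u^\varepsilon,\sigma^\varepsilon]$ tends uniformly to $[u^*,\sigma^*]$. The quotients $[z_1^\varepsilon,z_2^\varepsilon]=\varepsilon^{-1}[u^\varepsilon-u^*,\sigma^\varepsilon-\sigma^*]$ solve, with zero initial data and zero flux,
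\[
\begin{cases}
\partial_tz_1^\varepsilon-D_u\Delta z_1^\varepsilon+\chi\nabla\cdot(z_1^\varepsilon\nabla\sigma^*+u^\varepsilon\nabla z_2^\varepsilon)=a_{11}^\varepsilon z_1^\varepsilon+a_{12}^\varepsilon z_2^\varepsilon-\kappa u^\varepsilon\sigma^\varepsilon(\bar\cc-\cc^*),\\
\partial_tz_2^\varepsilon-D_\sigma\Delta z_2^\varepsilon=a_{21}^\varepsilon z_1^\varepsilon+a_{22}^\varepsilon z_2^\varepsilon-S_cu^\varepsilon(\bar\cs-\cs^*).
\end{cases}
\]
Here $a_{ij}^\varepsilon$ is the average of the expression defining $a_{ij}$ over the segment from $[u^*,\sigma^*]$ to $[u^\varepsilon,\sigma^\varepsilon]$, with the controls $[\cc^*,\cs^*]$ fixed. All coefficients and sources converge in $L^\infty(Q)$. Let $[z_1,z_2]$ solve the limit system. Lemma \ref{lions}, applied to the difference, shows that $[z_1^\varepsilon,z_2^\varepsilon]\to[z_1,z_2]$ in $W_2\times W_2$. Dividing $J(\cc^\varepsilon,\cs^\varepsilon)-J(\cc^*,\cs^*)\ge0$ by $\varepsilon$, we obtain in the limit
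\begin{equation}\label{dJ}
I+\int_Q\big[k_3(\bar\cc-\cc^*)+k_4(\bar\cs-\cs^*)\big]\ge0,
\end{equation}
where
\[
I=\int_Q\big[k_1u^*z_1+k_2(\sigma^*-\sigma_Q)z_2\big]+\int_\Omega(p_1z_1+p_2z_2)(T).
\]
We test the limit system by $[p_1,p_2]$ and \eqref{adj} by $[z_1,z_2]$, and subtract. Integration by parts in time is valid in $W_2$, and gives
\[
I=-\int_Q\big[\kappa u^*\sigma^*p_1(\bar\cc-\cc^*)+S_cu^*p_2(\bar\cs-\cs^*)\big].
\]
Inserting this in \eqref{dJ} proves \eqref{VI}.
\end{proof}

\appendix
\section{Appendix}

We use the following classical facts on a bounded smooth domain. Proofs can be found in \cite[Lemmas 2.1 and 2.2]{SWY}. The kernel $G(x,y,t)$ of the Neumann semigroup $e^{t\Delta}$ is symmetric and nonnegative, has integral one, and satisfies
\begin{equation}\label{gauss}
G+\sqrt t\,\big(|\nabla_xG|+|\nabla_yG|\big)\le Ct^{-n/2}e^{-|x-y|^2/(Ct)}\qquad(0<t\le1).
\end{equation}
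If $r_0\le\min\{1,D^{-1/2}\}$ is small enough, then for each $\xi\in(0,1)$ there is $c_\xi>0$ with
\begin{equation}\label{lower}
G(x,y,Dt)\ge c_\xi r^{-n}\qquad(|x-y|\le r\le r_0,\quad\xi r^2\le t\le r^2).
\end{equation}
For $x_0\in\overline\Omega$ and $r\le r_0$ we have $|\Omega\cap B_r(x_0)|\ge cr^n$. There is also $\zeta\in C^\infty(\overline\Omega;[0,1])$, equal to $1$ in $B_{r/2}(x_0)$ and supported in $B_r(x_0)$, with $\dn\zeta=0$ and $r|\nabla\zeta|+r^2|\nabla^2\zeta|\le C$. Multiplying $\zeta$ by a function of time gives a \emph{cutoff for $Q_r(z_0)$}. This is a function $\eta$ equal to $1$ on $Q_{r/2}(z_0)$, vanishing near $t=t_0-r^2$, and with $r^2|\partial_t\eta|\le C$.

Finally, after reducing $r_0$,
\begin{equation}\label{poinc}
\inf_{k\in\mathbb R}\|v-k\|_{L^2(\Omega\cap B_{r/2}(x_0))}\le Cr\|\nabla v\|_{L^2(\Omega\cap B_r(x_0))}.
\end{equation}
Near the boundary, this follows by flattening with an almost isometric chart and applying Poincar\'e's inequality on the intersection of an intermediate ball with a half-space.

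\begin{lemm}\label{local}
For any controls on $\Omega\times(0,\infty)$ there is $T_{\max}\in(0,\infty]$ such that \eqref{sys} has a unique bounded weak-strong solution on $[0,t]$ for every $t<T_{\max}$. If $T_{\max}<\infty$, then $u$ is unbounded on $\Omega\times(0,T_{\max})$. There is $\tau_0>0$, independent of the controls, such that $\tau_0<T_{\max}$ and $u,\sigma$ are bounded on $[0,\tau_0]$ independently of the controls.

Moreover, if $u\le K$ on $\Omega\times(0,t_1)$ with $t_1\le T$, then $\sigma$ and $\nabla\sigma$ are bounded there, and
\[
u-e^{t\Delta}u_0,\qquad\sigma-e^{tD\Delta}\sigma_0,\qquad\nabla(\sigma-e^{tD\Delta}\sigma_0)
\]
are H\"older continuous on $\overline\Omega\times[0,t_1]$ and vanish at $t=0$. The bounds depend on $K$ and $T$ but not on the controls. For positive times, $\sigma$ is locally Lipschitz in $x$ and $\frac12$-H\"older in $t$, up to $\partial\Omega$.
\end{lemm}

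\begin{proof}
For $t\le1$, \eqref{gauss} gives
\[
\|e^{t\Delta}\nabla\cdot F\|_{L^\infty}\le Ct^{-1/2}\|F\|_{L^\infty},\qquad\|\nabla e^{t\Delta}f\|_{L^\infty}\le C\min\{t^{-1/2}\|f\|_{L^\infty},\|f\|_{W^{1,\infty}}\},
\]
where the last bound uses $\int_\Omega\nabla_xG\,dy=0$. Replace $\rho(\sigma)$ and $h(\sigma)$ by $\rho(\sigma_+)$ and $h(\sigma_+)$. The Duhamel map of \eqref{sys} is then a contraction on a ball for the supremum norm of $[u,\sigma,\nabla\sigma]$, on a time interval whose length depends only on $\Omega$, the coefficients and the size of the data. By linear $L^2$ theory the fixed point lies in $W_2\times X_2$. Testing by the negative parts, first of $u$ and then of $\sigma$, shows that it is nonnegative.

Conversely, let a weak-strong solution satisfy $u\le K$. Then $\partial_t\sigma-D\Delta\sigma+\gamma\sigma$ is bounded, and hence so are $\sigma$ and $\nabla\sigma$. The solution is therefore a fixed point of the same map, which gives uniqueness and the continuation criterion.

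By maximal regularity \cite[Theorem 10.22]{FN}, $\sigma-e^{tD\Delta}\sigma_0$ is bounded in $X_p$ for every finite $p$, hence in $C^{1+\mu,(1+\mu)/2}$ for every $\mu<1$. The function $u-e^{t\Delta}u_0$ solves a conormal problem for the heat equation with zero initial value and source $f+\nabla\cdot F$, where $f$ and $F$ are bounded. It is therefore H\"older continuous up to the boundary \cite[Chapter VI]{Lie}.
\end{proof}

In the next lemma $\Omega'=(\Omega-x_0)/r$ with $x_0\in\overline\Omega$ and $r\le r_0$, and $Q_\theta=(\Omega'\cap B_\theta)\times(-\theta^2,0)$. By scaling, the facts above hold on $\Omega'$, for times and radii up to $1$, with the same constants. In particular, the kernels for the diffusivities $1$ and $D$, and their gradients, are bounded by a multiple of $H(x-y,t)$, where
\[
H(x,t)=t^{-(n+1)/2}e^{-|x|^2/(Ct)}\mathbf 1_{\{0<t<1\}}.
\]
This function belongs to $L^m(\mathbb R^{n+1})$ for $1\le m<\frac{n+2}{n+1}$, in particular for $m=\frac{n+3}{n+2}$. With $q,q'$ as in \eqref{exp}, convolution with $H$ therefore maps $L^1\to L^1$, $L^{q'}\to L^2$, $L^2\to L^q$ and $L^{n+3}\to L^\infty$.

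\begin{lemm}\label{linear}
Let $v\in X_2$ solve $\partial_tv-D\Delta v=f$ in $\Omega'\times(-1,0)$ with $\dn v=0$. With constants independent of $x_0$ and $r$:
\begin{enumerate}
\item[(a)] $\|v\|_{L^q(Q_{1/4})}+\|\nabla v\|_{L^q(Q_{1/4})}\le C\big(\|v\|_{L^2(Q_1)}+\|f\|_{L^2(Q_1)}\big)$.
\item[(b)] $\int_{Q_\theta}|\nabla v|^2\le C\theta^{n+2}\int_{Q_1}|\nabla v|^2+C\|f\|^2_{L^{q'}(Q_1)}$ for $0<\theta\le1/8$.
\item[(c)] Let $0\le w\in W_2$ solve $\partial_tw-\Delta w+\nabla\cdot F=g$ with zero total flux, where $F,g$ are bounded and $g\le L$ for a constant $L\ge0$. Then
\[
w\le C\big(\|w\|_{L^1(Q_1)}+L+H*(|F|\mathbf 1_{Q_1})\big)\quad\text{a.e.\ in }Q_{1/4}.
\]
\end{enumerate}
\end{lemm}

\begin{proof}
Let $\eta$ be a cutoff for $Q_{1/2}$. The function $\eta v$ has zero initial and Neumann data, and
\begin{equation}\label{cut}
(\partial_t-D\Delta)(\eta v)=\eta f+f_1,\qquad f_1=v(\partial_t\eta-D\Delta\eta)-2D\nabla\eta\cdot\nabla v.
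\end{equation}
The Caccioppoli inequality bounds $\|\nabla v\|_{L^2(Q_{1/2})}$, and hence $\|f_1\|_{L^2}$, by the right-hand side of (a). Duhamel's formula and the $L^2\to L^q$ bound prove (a).

For (b), let $\bar v(t)=\int v\zeta/\int\zeta$, where $\zeta$ is the spatial cutoff supported in $B_{1/2}$. The equation gives $\osc\bar v\le C\int_{Q_1}(|\nabla v|+|f|)$. By \eqref{poinc}, after subtracting a constant from $v$ we have
\[
\|f_1\|_{L^1}\le C\|v\|_{L^2(Q_{1/2})}+C\|\nabla v\|_{L^2(Q_{1/2})}\le C\big(\|\nabla v\|_{L^2(Q_1)}+\|f\|_{L^1(Q_1)}\big).
\]
Since $f_1$ vanishes in $Q_{1/4}$, Duhamel's formula for \eqref{cut} gives $|\nabla v|\le CH*|\eta f|+C\|f_1\|_{L^1}$ in $Q_{1/8}$. We square, integrate over $Q_\theta$, and use the $L^{q'}\to L^2$ bound.

For (c), let $\eta$ be a cutoff for $Q_1$. Since $\dn\eta=0$, we have, with zero total flux,
\[
(\partial_t-\Delta)(\eta w)=\eta g+w(\partial_t\eta+\Delta\eta)+F\cdot\nabla\eta-\nabla\cdot(2w\nabla\eta+\eta F).
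\]
In Duhamel's formula, the first term contributes at most $L$, and the terms with $F$ at most $CH*(|F|\mathbf 1_{Q_1})$. The terms with $w$ vanish in $Q_{1/2}$, so in $Q_{1/4}$ they contribute at most $C\|w\|_{L^1(Q_1)}$.
\end{proof}

\begin{lemm}\label{lions}
Let $m$, $\mathbf b$ and $a_{ij}$ be bounded on $Q$, and let $f_1,f_2\in L^2((H^1)')$. For initial data in $L^2(\Omega)^2$, the zero-flux problem for
\[
\begin{cases}
\partial_tz_1-D_u\Delta z_1+\nabla\cdot(z_1\mathbf b+m\nabla z_2)=a_{11}z_1+a_{12}z_2+f_1,\\
\partial_tz_2-D_\sigma\Delta z_2=a_{21}z_1+a_{22}z_2+f_2
\end{cases}
\]
has a unique solution in $W_2\times W_2$. Its norm is at most a constant times the norm of the data, and the constant is uniform for bounded sets of coefficients $m,\mathbf b,a_{ij}$. The same holds for the transposed backward problem.
\end{lemm}

\begin{proof}
Give the second component the weight $k=(D_u+\|m\|_{L^\infty}^2/D_u)/D_\sigma$ in the inner product of $L^2(\Omega)^2$. The principal part of the bilinear form then satisfies
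\[
D_u|\nabla z_1|^2-m\nabla z_2\cdot\nabla z_1+kD_\sigma|\nabla z_2|^2\ge\tfrac12D_u\big(|\nabla z_1|^2+|\nabla z_2|^2\big).
\]
So the form is bounded on $H^1(\Omega)^2$, and it is coercive after adding a multiple of the $L^2$ inner product. These are the hypotheses of Lions' theorem \cite[Chapter 3]{LM}, which gives the assertion. For the transposed problem we reverse time and put a large weight on the first component instead.
\end{proof}

\end{document}
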